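# Differential Stability of Typical Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which constraints are active, and how the marginal function varies, in a parametric program whose objective and $p$ inequality constraints are typical 1-Lipschitz functions in the sense of Baire category. The equality constraints are fixed, smooth and of full rank, and leave $d\ge1$ degrees of freedom. Solutions are taken in the interior of the abstract constraint set.

When the inequalities are perturbed on the right-hand side, the number of active inequalities is $0$ or $d$ for almost every right-hand side. If $p<d$, the marginal function is a pure jump function of the right-hand side. If $p\ge d$, this fails on a nonempty open set of data. When the inequalities are typical jointly in the variable and a vector parameter, no inequality is active for almost every parameter, whatever $p$ and $d$ are.

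## Section 1 Introduction

We study the program of Shi and Ma [1],

$$(P_t)\qquad \min f(x)\quad\text{s.t. } x\in C;\quad g_i(x,t)\le0,\ i=1,\dots,p;\quad H(x,t)=0,$$

together with the case in which the inequalities are perturbed on one side,

$$(Q_{s,t})\qquad \min f(x)\quad\text{s.t. } x\in C;\quad g_i(x)\le s_i,\ i=1,\dots,p;\quad H(x,t)=0.$$

Here $C\subset R^n$ is compact and convex, $t\in R^m$, $s\in R^p$, the functions $f,g_i$ are Lipschitz, and $H=(h_{p+1},\dots,h_q)$ is $C^1$. The equalities may be absent. Put

$$N(t)=\{x\in\operatorname{int}C\mid H(x,t)=0\},\qquad d=n-(q-p).$$

Throughout, $C$ and $H$ are fixed and $d\ge1$. We assume the A-constraint qualification of [1]: $\nabla_xH(x,t)$ has rank $q-p$ whenever $x\in N(t)$.

The feasible set, optimal value and solution set of $(P_t)$ are $S(t)$, $V(t)$ and $M(t)$. For $(Q_{s,t})$ we write $S(s,t)$, $V(s,t)$ and $M(s,t)$. A local solution is *interior* if it lies in $\operatorname{int}C$.

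All norms are Euclidean. Let $\mathcal L$ be the set of 1-Lipschitz functions on $R^n$. Let $\mathcal G$ be the set of functions on $R^n\times R^m$ which are 1-Lipschitz in $x$ and 1-Lipschitz in $t$. With uniform convergence on compact sets, both spaces are completely metrizable. The data of $(P_t)$ range over $\mathcal L\times\mathcal G^p$, and those of $(Q_{s,t})$ over $\mathcal L^{p+1}$. A property holds for *typical* data if it holds on a countable intersection of dense open sets.

**Remark** The constant 1 is a normalization, since each function can be rescaled separately. The topology is essential: no claim is made about category in the Lipschitz norm.

Our question is what the marginal function of a typical program looks like. For smooth data any number of inequalities up to $d$ can be active on an open set of parameters, as $\min\{|x|^2\mid x_i\le s_i\}$ shows. For typical data of $(Q_{s,t})$, only the numbers $0$ and $d$ occur at interior local solutions outside a null set of $s$ (Theorem 3.1). Where the solutions are interior, $V(\cdot,t)$ then changes only by jumps if $p<d$ (Theorem 4.1). This threshold is exact (Theorem 4.2). For typical data of $(P_t)$ the number $d$ disappears as well (Theorems 3.2 and 4.3).

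Ref. [1] bounds directional derivatives of $V$ by multipliers formed from Clarke generalized gradients. Borwein and Wang [2] proved that the generalized gradient of a typical 1-Lipschitz function is the whole unit ball at every point. The multiplier rule therefore cannot tell which constraints of a typical program are active. Refs. [3,4,5] describe smooth or semialgebraic programs at almost every parameter. Bolte, Pauwels and Traoré [6] recently showed that multipliers give the gradient of $V$ almost everywhere for qualified definable programs. These results need smoothness or definability. Ref. [7] uses Baire category for constrained problems, but concerns the well-posedness of a single problem.

The closest work in method is that of Bate [8] and of Bate and Takáč [9] on the image of a fixed set under a typical Lipschitz map. There, purely unrectifiable sets collapse and rectifiable sets do not. Our set of solutions moves with the data, and its image can collapse although $N(t)$ is a smooth manifold. The perturbation which achieves this is placed on a dense forest of Solomon and Weiss [10]. We know of no earlier description of the active sets or marginal functions of typical Lipschitz programs.

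## Section 2 Perturbation of the data

For a ball $B$, let $\frac12B$ be the concentric ball of half the radius. Dimension always means Hausdorff dimension.

In a $d$-dimensional Euclidean space $T$, let $a_0,\dots,a_d$ be unit vectors forming a regular simplex centred at $0$. Its inradius is $1/d$, so

$$\max_i\langle a_i,v\rangle\ge|v|/d,\qquad v\in T.\tag{1}$$

The first lemma is a quantitative form of a known principle: a Lipschitz function is differentiable where a directional derivative attains the Lipschitz constant (see Fitzpatrick [11]).

**Lemma 2.1** There is $\beta\in(0,1/(64d^2)]$, depending only on $d$, with the following property. Let $B\subset T$ be a closed ball of radius $\rho$. Let $G_0,\dots,G_d$ be $(1+\beta)$-Lipschitz on $B$, and suppose that for some constants $c_i$,

$$|G_i(y)-\langle a_i,y\rangle-c_i|\le\beta\rho,\qquad y\in B.$$

Then there is a compact set $Y\subset\frac12B$ such that

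$$\max_{0\le i\le d}\,[G_i(y')-G_i(y)]\ge\frac{|y'-y|}{2d},\qquad y\in Y,\ y'\in B,\tag{2}$$

and $(G_1,\dots,G_d)(Y)$ has positive measure in $R^d$.

**Proof** We may take $B$ to be the unit ball and $c_i=0$. Put

$$\kappa=\frac1{4d},\qquad F_i=\frac{G_i}{1+\beta},\qquad b_i(y)=\langle a_i,y\rangle-F_i(y).$$

Then $|b_i|\le2\beta$, and $b_i$ is nondecreasing in the direction $a_i$. Let $Y$ be the compact set of $y\in\frac12B$ for which

$$b_i(y+\sigma a_i)-b_i(y)\le\kappa^2\sigma,\qquad 0\le\sigma\le\tfrac12,\quad 0\le i\le d.$$

On each chord parallel to $a_i$, the points violating the $i$th condition have total length at most $4\beta/\kappa^2$, by the rising sun lemma. By Fubini's theorem, $Y$ has positive measure if $\beta$ is small enough.

Let $y\in Y$, $y'\in B$ and $v=y'-y$. If $0<|v|\le\kappa/2$, take $\sigma=|v|/\kappa$. Then

$$\begin{aligned}F_i(y')&\ge F_i(y+\sigma a_i)-|\sigma a_i-v|\\&\ge F_i(y)+\sigma-\kappa^2\sigma-\Big(\sigma-\langle a_i,v\rangle+\frac{|v|^2}{2\sigma}\Big)\\&\ge F_i(y)+\langle a_i,v\rangle-2\kappa|v|.\end{aligned}$$

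If $|v|>\kappa/2$, the same final bound holds because $4\beta\le\kappa^2\le2\kappa|v|$. Now (1) gives (2).

For distinct $y,y'\in Y$, apply (2) in both orders. The two maximizing indices differ, so one of them is not $0$. Hence the restriction of $(G_1,\dots,G_d)$ to $Y$ has a Lipschitz inverse, and its image has positive measure. ■

Next we introduce coordinates on $N(t)$. Let $\bar x\in N(\bar t)$ and $T=\ker\nabla_xH(\bar x,\bar t)$. The implicit function theorem gives arbitrarily small closed balls $B\subset T$ about $0$ and $D\subset R^m$ about $\bar t$, and a small open ball $B^\perp\subset T^\perp$ about $0$, with the following property. The box $\bar x+B+B^\perp$ lies in $\operatorname{int}C$, and for $t\in D$ its intersection with $N(t)$ consists of the points

$$X(y,t)=\bar x+y+w(y,t),\qquad y\in B.$$

Here $w$ is $C^1$ near $B\times D$, takes values in $T^\perp$, and satisfies $\|\nabla_yw\|\le\beta$. We call this a *chart*.

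By the Lindelöf property we can fix a countable family of charts such that, whenever $x\in N(t)$, the family contains charts with arbitrarily small boxes for which $t\in D$ and $x\in X(\frac12B,t)$.

**Lemma 2.2** [10] There is a set $\Lambda\subset R^n$, whose mutual distances are bounded below by a positive number, with the following property. For every $\varepsilon>0$ there is $L$ such that every segment of length $L$ comes within $\varepsilon$ of $\Lambda$. ■

Fix $\eta\in(0,1)$. After a dilation, distinct points of $\Lambda$ are at least $6/\eta$ apart. Choose $L$ for $\varepsilon=\eta/40$. For a $(1-\eta)$-Lipschitz function $u$ on $R^n$ and $\delta>0$, define

$$u^\delta(x)=\min\Big\{u(x),\ \inf_{z\in\delta\Lambda}\,[u(z)-\delta+|x-z|]\Big\}.$$

Thus a conical pit of depth $\delta$ is cut at each point of $\delta\Lambda$.

**Lemma 2.3** We have $u^\delta\in\mathcal L$ and $u-\delta\le u^\delta\le u$. Moreover:

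(1) If $\operatorname{dist}(x,\delta\Lambda)\ge\delta/4$, then $u^\delta(x)\ge u(x)-\delta+\eta\delta/4$.

(2) If $z\in\delta\Lambda$ and $|x-z|\le\delta/4$, then

$$u^\delta(x)=u(z)-\delta+|x-z|\le u(x)-\delta+2|x-z|.$$

**Proof** The term indexed by $z$ is 1-Lipschitz in $x$. It lies between $u(x)-\delta+\eta|x-z|$ and $u(x)-\delta+2|x-z|$. This gives the first assertions and (1).

In (2), the term indexed by $z$ is at most $u(x)-\delta/2$. Every other $z'$ satisfies $|x-z'|\ge\delta/\eta$, so its term is at least $u(x)$. ■

**Lemma 2.4** Fix a chart. Let $u_1,\dots,u_k$ be $C^1$ and $(1-\eta)$-Lipschitz, with $k\le d$. For all sufficiently small $\delta$, the following hold for all $y\in\frac12B$ and $t\in D$, where $x=X(y,t)$.

(1) For every unit vector $v\in T$ there is $\sigma\in[0,L\delta]$ such that

$$\operatorname{dist}(X(y+\sigma v,t),\delta\Lambda)\le\eta\delta/20.$$

(2) If $\operatorname{dist}(x,\delta\Lambda)\ge\delta/4$, there is $x'\in X(B,t)$ with

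$$|x'-x|\le2L\delta,\qquad\operatorname{dist}(x',\delta\Lambda)\le\eta\delta/20,\qquad u_i^\delta(x')<u_i^\delta(x)\quad(1\le i\le k).$$

**Proof** (1) Uniformly in $y,t,v$ and $\sigma\in[0,L\delta]$,

$$X(y+\sigma v,t)=x+\sigma\nabla_yX(y,t)v+o(\delta).$$

Since $|\nabla_yX(y,t)v|\ge1$, the affine part traces a segment of length at least $L\delta$. This segment comes within $\eta\delta/40$ of $\delta\Lambda$.

(2) Let $\xi_i\in T$ be the gradient of $u_i(X(\cdot,t))$ at $y$. Since $k\le d$, there is a unit vector $v\in T$ orthogonal to $\xi_1,\dots,\xi_{k-1}$. Choose its sign so that $\langle\xi_k,v\rangle\le0$.

Let $x'=X(y+\sigma v,t)$ be given by (1). Uniform continuity of the gradients gives $u_i(x')\le u_i(x)+\eta\delta/20$ for small $\delta$. By Lemma 2.3,

$$u_i^\delta(x')\le u_i(x')-\delta+\frac{\eta\delta}{10}\le u_i(x)-\delta+\frac{3\eta\delta}{20}<u_i^\delta(x).\qquad■$$

We shall also use the density in $\mathcal L$ of the smooth functions with Lipschitz constant less than 1. This follows by mollification and multiplication by $1-\eta$.

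## Section 3 Active constraints

First consider $(Q_{s,t})$, and write $g_0=f$. For $I\subset\{1,\dots,p\}$, put $I_0=I\cup\{0\}$.

**Definition 3.1** A point $x\in N(t)$ is *$I$-efficient* if it has a neighbourhood containing no $x'\in N(t)$ with $g_i(x')<g_i(x)$ for all $i\in I_0$. The set of efficient values is

$$\Phi_I(t)=\{(g_i(x))_{i\in I_0}\mid x\in N(t)\text{ is $I$-efficient}\}.$$

We denote by $A_I(t)$ the set of $s$ for which $(Q_{s,t})$ has an interior local solution whose set of active inequalities is exactly $I$.

Such a local solution is clearly $I$-efficient.

For $j\ge1$, call a compact set *$j$-small* if it is covered by finitely many open balls whose radii satisfy $\sum r_l^{1/j}<1/j$. Finite sets are $j$-small. A set which is $j$-small for every $j$ has dimension zero.

**Theorem 3.1** For typical $(f,g_1,\dots,g_p)\in\mathcal L^{p+1}$, the following hold simultaneously for every $t$ with $N(t)\ne\emptyset$ and every $I$.

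(1) If $|I|<d$, then $\dim\Phi_I(t)=0$.

(2) If $|I|\ge d$, then $\dim\Phi_I(t)=d$.

(3) If $|I|\notin\{0,d\}$, then $A_I(t)$ is null. If $|I|=d$, then $A_I(t)$ contains a set of positive measure.

In particular, for every $t$ and almost every $s$, each interior local solution has either no active inequality or exactly $d$ active inequalities.

**Proof** (1) Fix $I$ and a chart of the countable family. For data $g=(g_0,\dots,g_p)$ and $t\in D$, let $Z(g,t)$ consist of the $y\in\frac12B$ such that

$$\max_{i\in I_0}\,[g_i(X(y',t))-g_i(X(y,t))]\ge0\qquad\text{for all }y'\in B.$$

Let $W(g,t)$ be the set of vectors $(g_i(X(y,t)))_{i\in I_0}$ with $y\in Z(g,t)$.

The map $Z$ has closed graph and takes values in a fixed compact set. Hence $W$ is compact-valued and upper semicontinuous. The pairs $(g,t)$ for which $W(g,t)$ is $j$-small therefore form an open set. Since $D$ is compact, the set

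$$\mathcal O_j=\{g\mid W(g,t)\text{ is $j$-small for all }t\in D\}$$

is open.

To prove density, take smooth $(1-\eta)$-Lipschitz data $u_0,\dots,u_p$, and put $g_i=u_i^\delta$ with $\delta$ small. Let $y\in Z(g,t)$ and $x=X(y,t)$. Since $|I_0|\le d$, Lemma 2.4(2) shows that $|x-z|<\delta/4$ for some $z\in\delta\Lambda$.

On this ball about $z$, each $g_i$ is a constant plus the distance to $z$. A point of $X(B,t)$ nearer to $z$ would thus decrease every $g_i$. Consequently $|x-z|=r_z(t)$, where

$$r_z(t)=\operatorname{dist}(z,X(B,t)).\tag{3}$$

It follows that $g_i(x)=u_i(z)-\delta+r_z(t)$. Only finitely many $z$ occur, so $W(g,t)$ is finite for every $t\in D$. Letting $\delta\to0$ shows that $\mathcal O_j$ is dense.

Intersect these dense open sets over all $j$, all $I$ with $|I|<d$, and all charts of the family. For data in the intersection, $\Phi_I(t)$ is covered by countably many sets $W(g,t)$ of dimension zero.

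(2) First let $|I|=d$, and relabel so that $I=\{1,\dots,d\}$. Fix a chart, and choose $a_0,\dots,a_d$ in its space $T$. We claim that the following holds on a dense open set of data: for every $t\in D$, the functions $G_i=g_i(X(\cdot,t))$, $0\le i\le d$, satisfy the hypotheses of Lemma 2.1 on some ball inside $B$.

Take $(1-\eta)$-Lipschitz data $u_i$. For $0\le i\le d$, define

$$\tilde u_i(x)=u_i(z)+\langle a_i,x-z\rangle\qquad\text{if }|x-z|\le\delta,\ z\in\delta\Lambda.$$

Points $x,x'$ in different balls satisfy $|x-x'|\ge4\delta/\eta$, so

$$|\tilde u_i(x)-\tilde u_i(x')|\le4\delta+(1-\eta)|x-x'|\le|x-x'|.$$

Thus $\tilde u_i$ extends to a member of $\mathcal L$ by McShane's extension theorem. It agrees with $u_i$ on $\delta\Lambda$, and every point of $R^n$ is within $(L+1)\delta$ of that set. Hence $|\tilde u_i-u_i|\le2(L+1)\delta$.

Let $\delta$ be small. For each $t\in D$, Lemma 2.4(1) gives $y_t$ with $|y_t|\le L\delta$ such that $X(y_t,t)$ is within $\delta/20$ of some $z\in\delta\Lambda$. The ball of radius $\delta/4$ about $y_t$ lies inside $B$, and $X(\cdot,t)$ maps it into the ball of radius $\delta$ about $z$. On it, $\tilde u_i(X(y,t))-\langle a_i,y\rangle$ is constant, because $a_i\in T$.

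Lemma 2.1 therefore applies, for every $t\in D$, to all data with $|g_i-\tilde u_i|<\beta\delta/4$ on $C$, $0\le i\le d$. This proves the claim.

Intersect over all charts of the family and all $I$ with $|I|=d$. For typical data, whenever $N(t)\neq\emptyset$, we obtain a set $Y$ as in Lemma 2.1. By (2), the points of $X(Y,t)$ are $I$-efficient. Their image under $(g_i)_{i\in I}$ has positive measure, so $\dim\Phi_I(t)\ge d$.

An $I$-efficient point stays efficient when $I$ is enlarged. Hence this bound also holds for $|I|>d$. The opposite bound holds because $\Phi_I(t)$ lies in a Lipschitz image of the $d$-dimensional manifold $N(t)$.

(3) If $s\in A_I(t)$, then $(s_i)_{i\in I}$ belongs to the projection of $\Phi_I(t)$ to $R^I$. By (1) and (2), this projection is null when $0<|I|<d$ or $|I|>d$.

If $|I|=d$, take $x\in X(Y,t)$. Put $s_i=g_i(x)$ for $i\in I$, and take any $s_i>\max_Cg_i$ for $i\notin I$. By (2), $x$ is a strict local solution with active set $I$. These $s$ form a set of positive measure. ■

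We now let the inequalities depend on the vector parameter in a typical way.

**Theorem 3.2** For typical $(f,g_1,\dots,g_p)\in\mathcal L\times\mathcal G^p$:

(1) For almost every $t$, no inequality is active at any interior local solution of $(P_t)$.

(2) If $H$ does not depend on $t$, the values of $f$ at all interior local solutions of all the programs $(P_t)$ form a set of dimension zero.

**Proof** Fix a chart of the family. Let $Z(f,g)$ consist of the pairs $(x,t)$ such that

- $t\in D$, $x\in X(\frac12B,t)$ and $\max_ig_i(x,t)\le0$;
- no $x'\in X(B,t)$ satisfies both $f(x')<f(x)$ and $\max_ig_i(x',t)<0$.

Put

$$\begin{aligned}A(f,g)&=\{t\mid\max_ig_i(x,t)=0\text{ for some }(x,t)\in Z(f,g)\},\\W(f,g)&=\{f(x)\mid(x,t)\in Z(f,g)\}.\end{aligned}$$

These maps are compact-valued and upper semicontinuous. So the conditions that $A$ has measure less than $1/j$ and that $W$ is $j$-small are both open. Every interior local solution gives a point of $Z$ for some chart of the family. It is thus enough to find a dense set of data for which $A$ is null, and for which $W$ is finite when $H$ does not depend on $t$.

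We may start with $f$ smooth, and with $f$ and all $g_i(\cdot,t)$ being $(1-\eta)$-Lipschitz. For $\zeta>0$, flatten the constraints near their zero level by putting

$$\hat g_i=\operatorname{sign}(g_i)\max\{|g_i|-\zeta,0\}.$$

Take $\delta$ small, with $2L\delta<\zeta$, and take

$$c\in(\delta-\eta\delta/4,\ \delta-\eta\delta/10).$$

Define

$$\tilde f=f^\delta,\qquad\tilde g_i(\cdot,t)=(\hat g_i(\cdot,t))^\delta+c.$$

Then $\tilde g_i\in\mathcal G$, $|\tilde f-f|\le\delta$ and $|\tilde g_i-g_i|\le\zeta+\delta$.

Let $(x,t)\in Z(\tilde f,\tilde g)$, and suppose that $\operatorname{dist}(x,\delta\Lambda)\ge\delta/4$. Lemma 2.3(1) gives $0\ge\tilde g_i(x,t)>\hat g_i(x,t)$. Thus $g_i(x,t)<-\zeta$ for all $i$.

Apply Lemma 2.4(2) to the single function $f$. The resulting point $x'$ satisfies $\tilde f(x')<\tilde f(x)$ and $|x'-x|<\zeta$. Hence $\hat g_i(x',t)\le0$, and Lemma 2.3(2) gives

$$\tilde g_i(x',t)\le-\delta+\eta\delta/10+c<0.$$

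This contradicts the definition of $Z$.

Therefore $|x-z|<\delta/4$ for one of finitely many $z\in\delta\Lambda$. A point of $X(B,t)$ nearer to $z$ would strictly decrease $\tilde f$ and all $\tilde g_i(\cdot,t)$. So $|x-z|=r_z(t)$, with $r_z$ as in (3).

(1) If an inequality is active at $x$, then

$$c=\delta-r_z(t)-\max_i\hat g_i(z,t).$$

The right side is a continuous function of $t\in D$ which does not involve $c$. At most countably many of its level sets have positive measure. Choose $c$ outside these levels for all the relevant $z$. Then $A(\tilde f,\tilde g)$ is null.

(2) If $H$ does not depend on $t$, neither does $r_z$. Hence $\tilde f(x)=f(z)-\delta+r_z$ takes only finitely many values. ■

**Remark** Flattening is available in $(P_t)$ because only the zero level of $g_i$ matters. In $(Q_{s,t})$ all levels matter at once, and Lemma 2.1 shows that the Lipschitz bound then preserves solutions with $d$ active inequalities.

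## Section 4 Differential stability

As in [1], a program is *stable* at a parameter if $V$ is continuous there, the map $M$ is closed there, and $M$ is nonempty nearby. An open set $U$ of parameters is called *admissible* if $M$ is nonempty and contained in $\operatorname{int}C$ at every point of $U$.

The derivative of a function $V$ of locally bounded variation splits into absolutely continuous, jump and Cantor parts:

$$DV=D^aV+D^jV+D^cV.$$

We call $V$ a *pure jump function* if $DV=D^jV$. For a monotone function of one variable, this says that its variation is the sum of its jumps.

**Lemma 4.1** [12, Section 3.9, Proposition 3.92] The measure $D^cV$ is concentrated on the set where $V$ has an approximate limit $\tilde V$. Moreover, $|D^cV|(\tilde V^{-1}(E))=0$ for every null Borel set $E\subset R$. ■

**Lemma 4.2** In $(P_t)$, let $f\in\mathcal L$ and let the $g_i$ be continuous. Suppose that $\emptyset\ne M(t_0)\subset\operatorname{int}C$, and that no inequality is active at any point of $M(t_0)$. Then $V$ is Lipschitz and the program is stable on a neighbourhood of $t_0$. If $H$ does not depend on $t$, then $V$ and $M$ are constant near $t_0$.

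**Proof** Choose $r>0$ such that the closed $2r$-neighbourhood of the compact set $M(t_0)$ lies in $\operatorname{int}C$, and all inequalities are strict on it for $t$ near $t_0$.

The implicit function theorem and compactness give a constant $K$ with the following property. For $t,t'$ near $t_0$, every $x\in N(t)$ within $r$ of $M(t_0)$ is within $K|t-t'|$ of a point of $N(t')$. That point is feasible for $(P_{t'})$.

Taking $t=t_0$, we see that nearby programs are feasible and that $\limsup_{t'\to t_0}V(t')\le V(t_0)$. Every cluster point of their solutions, as $t'\to t_0$, therefore lies in $M(t_0)$. So $M(t)$ is within $r$ of $M(t_0)$ for $t$ near $t_0$. It follows that

$$|V(t)-V(t')|\le K|t-t'|.$$

Continuity of $V$ implies closedness of $M$.

If $H$ does not depend on $t$, we may take $K=0$. Then $V(t)=V(t')$ and $M(t)\subset S(t')$. By symmetry, $M(t)=M(t')$. ■

**Theorem 4.1** For typical data of $(Q_{s,t})$, the following hold for every $t$ and every admissible open set $U$ of right-hand sides. Here $V=V(\cdot,t)$ and $M=M(\cdot,t)$.

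(1) For almost every $s\in U$, either $V$ and $M$ are constant near $s$, or some solution has exactly $d$ active inequalities.

(2) If $p<d$, then $V$ and $M$ are locally constant outside a relatively closed subset of $U$ of dimension at most $p-1$.

(3) If $p<d$, then $V(U)$ has dimension zero. Hence $V$ is constant on every connected subset of $U$ at whose points the program is stable.

(4) If $p<d$, then $V$ is a pure jump function on $U$.

**Proof** Take data satisfying Theorem 3.1. We apply Lemma 4.2 with $s$ as the parameter and $t$ fixed.

(1) This follows from Theorem 3.1(3) and Lemma 4.2.

(2) The set where the pair $(V,M)$ is not locally constant is relatively closed. By Lemma 4.2 it lies in $\bigcup_{I\ne\emptyset}A_I(t)$. All these $I$ have $|I|<d$. For $i\in I$, Theorem 3.1(1) shows that the $i$th coordinates of the points of $A_I(t)$ lie in a set of dimension zero. Hence $\dim A_I(t)\le p-1$.

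(3) Every optimal value is the $0$th coordinate of a point of some $\Phi_I(t)$, where $I=\emptyset$ is allowed. So $\dim V(U)=0$, and $V(U)$ contains no nondegenerate interval.

(4) The function $V$ is bounded on $U$ and nonincreasing in each variable. Its distributional partial derivatives are therefore measures, so it has locally bounded variation. By (2), $D^aV=0$.

Compactness of $C$ makes $V$ lower semicontinuous. Together with monotonicity, this gives $V(s')\to V(s)$ as $s'\to s$ within the orthant $s+R^p_+$. This orthant has positive density at $s$. Hence $\tilde V(s)=V(s)$ wherever the approximate limit exists.

By (3), $\tilde V$ takes its values in a null Borel set. Lemma 4.1 gives $D^cV=0$. ■

The condition $p<d$ cannot be weakened.

**Theorem 4.2** Let $p\ge d$, and fix $t$ with $N(t)\ne\emptyset$. There is a nonempty open set of data in $\mathcal L^{p+1}$ with the following property. For each of these data there are an admissible open set $U$ and a set $E\subset U$ of positive measure such that, for $s\in E$ and small $\sigma>0$,

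$$V(s-\sigma e_i,t)\ge V(s,t)+\frac{\sigma}{4d},\qquad 1\le i\le d,\tag{4}$$

where $e_i$ is the $i$th coordinate vector. In particular, $V(\cdot,t)$ is not a pure jump function on $U$.

**Proof** Take a chart centred at $(\bar x,t)$, and translate so that $\bar x=0$. Choose $\rho>0$ so that its box contains the ball $|x|\le4\rho$. Put

$$u_0(x)=\max\{\langle a_0,x\rangle,\ |x|-3\rho\},\qquad u_i(x)=\langle a_i,x\rangle\quad(1\le i\le d),$$

and put $u_i=0$ for $i>d$. Consider the data with $|g_i-u_i|<\beta\rho$ on $C$ for $0\le i\le p$, where $g_0=f$.

For $|y|\le\rho$ we have $|X(y,t)|\le2\rho$. Hence $u_i(X(y,t))=\langle a_i,y\rangle$ for $0\le i\le d$. Lemma 2.1 applies to the functions $g_i(X(\cdot,t))$ on this ball and gives a set $Y$.

Let $x=X(y,t)$ with $y\in Y$. We claim that every $x'\in C$ with $H(x',t)=0$ satisfies

$$\max_{0\le i\le d}\,[g_i(x')-g_i(x)]\ge\min\Big\{\beta\rho,\ \frac{|x'-x|}{4d}\Big\}.\tag{5}$$

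Suppose the left side is less than $\beta\rho$. Then $u_i(x')\le u_i(x)+3\beta\rho$ for $0\le i\le d$. The case $i=0$ gives $|x'|\le4\rho$, so $x'=X(y',t)$ for some $y'\in B$. We also get $\langle a_i,y'-y\rangle\le3\beta\rho$ for all $i$. By (1), $|y'-y|\le3d\beta\rho\le\rho/2$. Thus $|y'|\le\rho$, and (2) proves (5).

Put $s_i=g_i(x)$ for $1\le i\le d$, and take any $s_i>\rho$ for $i>d$. As $y$ ranges over $Y$, these $s$ form a set $E_0$ of positive measure. By (5), $M(s,t)=\{x\}$.

If $x'\in S(s-\sigma e_i,t)$ with $i\le d$, then $|x'-x|\ge\sigma$. Only the index $0$ can give a positive term in (5). This proves (4) for $\sigma\le4d\beta\rho$.

Finally, let $\Omega=\{s\mid V(s,t)\le3\rho/4\}$, with $V=+\infty$ at infeasible parameters. Then $E_0\subset\Omega$. For $s\in\Omega$, every solution has $u_0\le\rho$ and so lies in the ball $|x|\le4\rho$. Thus $U=\operatorname{int}\Omega$ is admissible.

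Since $\Omega+R^p_+=\Omega$, each line parallel to $(1,\dots,1)$ meets $\partial\Omega$ at most once. Hence $\partial\Omega$ is null, and $E=E_0\cap U$ has positive measure. The partial derivatives of $V(\cdot,t)$ exist almost everywhere on $U$ and give the density of $D^aV$. By (4), this density is nonzero almost everywhere on $E$. ■

**Theorem 4.3** For typical data of $(P_t)$, the following hold on every admissible open set $U\subset R^m$.

(1) On an open subset of $U$ of full measure, the program is stable and $V$ is locally Lipschitz.

(2) If $H$ does not depend on $t$, this subset can be chosen so that $V$ and $M$ are locally constant on it. Moreover, $V(U)$ has dimension zero. Hence $V$ is constant on every connected subset of $U$ at whose points the program is stable.

**Proof** By Theorem 3.2(1), Lemma 4.2 applies at almost every point of $U$. Take the union of the resulting neighbourhoods. The assertion about $V(U)$ follows from Theorem 3.2(2). ■

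**Remark** Admissible sets on which $V$ is not constant occur for open sets of data. Take no equalities, let $C$ be the ball $|x|\le10$, and let $e$ be a unit vector. Suppose that $f$ is within $1/10$ of $|x|$ on $C$, and that each $g_i$ is within $1/10$ of $|x-e|$ on $C$. Then $U=(1/4,3/4)^p$ is admissible. On it, $V$ is within $1/5$ of $1-\min_is_i$, so $V$ is not constant. If $p<n$, Theorem 4.1 shows that typical data in this open set give a program which is unstable on a set of positive $(p-1)$-dimensional measure.

Theorem 2.1 of [1] states that feasibility alone implies stability. Its proof uses upper semicontinuity of $S$ at a step which requires lower semicontinuity. Theorems 4.1 and 4.3 give what holds for typical data on a connected admissible set, in the case $p<d$ for $(Q_{s,t})$ with $t$ fixed, and in the case of unperturbed equalities for $(P_t)$. The program is stable on an open subset of full measure, and it is stable everywhere on the set only if its optimal value is constant there.

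## Reference

[1] Shi Guangyan and Ma Xiaoxian. Differential stability for parametric nonsmooth optimization. J. Math. Res. Exposition 10, No. 2, 1990.

[2] J. M. Borwein and X. Wang. Lipschitz functions with maximal Clarke subdifferentials are generic. Proc. Amer. Math. Soc. 128, 2000.

[3] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 1979.

[4] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 2016.

[5] J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semialgebraic programming. SIAM J. Optim. 28, 2018.

[6] J. Bolte, E. Pauwels and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

[7] A. D. Ioffe, R. E. Lucchetti and J. P. Revalski. A variational principle for problems with functional constraints. SIAM J. Optim. 12, 2001.

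[8] D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. Acta Math. 224, 2020.

[9] D. Bate and J. Takáč. Typical Lipschitz images of rectifiable metric spaces. J. Reine Angew. Math. 810, 2024.

[10] Y. Solomon and B. Weiss. Dense forests and Danzer sets. Ann. Sci. Éc. Norm. Supér. 49, 2016.

[11] S. Fitzpatrick. Differentiation of real-valued functions and continuity of metric projections. Proc. Amer. Math. Soc. 91, 1984.

[12] L. Ambrosio, N. Fusco and D. Pallara. Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, 2000.
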